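\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\T{\mathbb T}\def\B{\mathbb B}
\def\TT{\mathcal T}\def\UU{\mathcal U}\def\PP{\mathcal P}\def\RR{\mathcal R}
\def\SS{\mathcal S}\def\HH{\mathcal H}\def\GG{\mathcal G}\def\DD{\mathcal D}
\def\eps{\varepsilon}\def\nmax{n_{\max}}
\def\enorm#1{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diam}{diam}\DeclareMathOperator{\lev}{lev}\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[Self-trained networks as mesh refinement strategies]{Self-Trained Neural Networks as $(1+\eps)$-Optimal Mesh Refinement Strategies\\ for Elliptic Problems with Piecewise Polynomial Data}
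\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a neural network of fixed size learns an almost perfect mesh refinement strategy while the adaptive algorithm runs. The setting is a linear second order elliptic problem with piecewise polynomial data, conforming bisection meshes in dimension $d\ge2$, and any quasi-optimal solver, used as a black box. The network reads the current discrete solution on patches and is trained, by convex minimization, on solutions that the algorithm has already computed. There is no error estimator, no coarsening, and no additional solver call. Given $\eps>0$, the algorithm works with geometrically growing budgets $N_\ell$. All meshes up to step $\ell$ together have at most $N_\ell$ elements. In all but a bounded number of steps, the best-approximation error on the current mesh is at most $1+\eps$ times that on the best bisection mesh with $N_\ell$ elements. For coercive problems, the same holds for the Galerkin error in the energy norm of the principal part. The size of the network and the bound on the exceptional steps are independent of the right-hand side and of $\ell$, but they are not explicit in $\eps$.
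\end{abstract}

\maketitle

\section{Introduction}
Adaptive finite element methods have a mature optimality theory. Beginning with \cite{bdd,ste07,ckns}, the loop
\[
\fbox{Solve}\longrightarrow\fbox{Estimate}\longrightarrow\fbox{Mark}\longrightarrow\fbox{Refine}
\]
has been shown to converge with the best possible algebraic rate for many problems, see \cite{axioms}. Recent work covers every bulk parameter below one \cite{ds} and maximum marking \cite{li}. Instance optimality, which compares each computed mesh with the best mesh of proportional size, is known for a modified maximum strategy in two dimensions \cite{dks}. It is also known for algorithms that coarsen by tree approximation \cite{bd,bfv}, see, e.g., \cite{fgn}. These adaptive methods need an error estimator designed for the equation, and their optimality holds up to constants that one cannot choose.

Bohn and Feischl \cite{bf} proposed to hand the two middle steps of the loop to a neural network. They proved that good weights \emph{exist}: a recurrent network can emulate the residual estimator together with D\"orfler marking, and it can emulate a greedy strategy if it contains an approximation of the gradient of the exact solution. Whether training \emph{finds} good weights was studied only in experiments. In one of them, called training on the job, the network is optimized during the adaptive run and almost reaches the optimal rate. They also asked whether a network can improve on the established strategies. Many learned strategies have been proposed since, e.g., \cite{yang,gkp,zhan}, but we know of no proof that a trained strategy is optimal. The difficulty is that each new mesh is larger than all meshes seen before, and that the inputs of the network depend on its own earlier decisions.

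This leads to the question of the present work: can a network that learns only from the output of the solver compete with someone who knows the best mesh in advance?

We show that it can, for the elliptic problems with piecewise polynomial data considered in \cite{bf}. Our network predicts, for each vertex patch and each possible refinement of that patch, the error that would remain after the refinement. A knapsack problem then distributes a budget of elements. The first main result states that, with suitable fixed weights, all sufficiently late meshes are optimal up to the factor $1+\eps$. This holds even if the elements of all earlier meshes are charged to the budget. The second and central result states that training on the job achieves the same in all but a bounded number of steps. The training data cost no solver calls, because later discrete solutions reveal what the network should have predicted earlier.

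Section~\ref{sec:main} describes the algorithm and states the results. Section~\ref{sec:discussion} discusses their scope and the origin of the ideas. Section~\ref{sec:construction} contains the proofs.

\section{Model Problem \& Main Results}\label{sec:main}
Let $D\subset\R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. Let $\UU_0$ be a conforming triangulation of $D$, tagged for newest-vertex bisection so that the matching condition of \cite{ste08} holds. We consider a solution $u\in H^1_0(D)$ of
\begin{equation}\label{eq:pde}
a(u,v):=\int_D A\nabla u\cdot\nabla v+(b\cdot\nabla u+cu)v=\int_D fv\quad\text{for all }v\in H^1_0(D).
\end{equation}
Errors are measured in a norm $\enorm{v}^2:=\int_DB\nabla v\cdot\nabla v$ chosen by the user, for example with $B=1$ or $B=A$. We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$.

\subsection{Optimal mesh refinement}
A \emph{simplex} is any descendant $T$ of an element of $\UU_0$ under repeated bisection, including that element. Its level $\lev(T)$ is its generation. A \emph{mesh} is a conforming partition of $D$ into simplices, and $\T$ is the set of all meshes. Let $\B(\TT)$ be the set of simplices that are bisected to obtain $\TT$, so that $\#\TT=\#\UU_0+\#\B(\TT)$. We write $\TT\vee\TT'$ for the coarsest common refinement. The mesh $\TT^{+m}$ is the coarsest one in which every element of $\TT$ has undergone $m$ full generations of bisections, and $\UU_L:=\UU_0^{+L}$. A refinement $\TT'$ is \emph{at most $n$ levels below} $\TT$ if $\lev(T')\le\lev(T)+n$ whenever $\TT'\ni T'\subseteq T\in\TT$.

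Fix $p\ge1$ and let $\SS^p(\TT)\subset H^1_0(D)$ be the Lagrange finite element space of degree $p$. For real $N\ge\#\UU_0$, define
\[
E(\TT):=\min_{V\in\SS^p(\TT)}\enorm{u-V},\qquad \sigma(N):=\min\{E(\TT):\TT\in\T,\ \#\TT\le N\}.
\]
Instance optimality asks for $E(\TT)\le C\sigma(\#\TT/C)$ with some constant $C$. Our goal is $E(\TT)\le(1+\eps)\sigma(N)$, where $N$ bounds the total size of all meshes used so far.

\begin{assumption}\label{ass}
The functions $A,B,b,c,f$ are polynomials of degree at most $p$ on each element of $\UU_0$. For some $C_0\ge1$, the matrices $A,B$ are symmetric with eigenvalues in $[1/C_0,C_0]$, and $|b|,|c|\le C_0$. A solver is available which returns, for a given mesh $\TT$, some $U_\TT\in\SS^p(\TT)$ with $\enorm{u-U_\TT}\le C_0E(\TT)$.
\end{assumption}

The solver need not be a Galerkin method, and $a$ need not be coercive. The algorithm has no access to $A,b,c,f$.

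\subsection{Definition of refinement patterns}\label{sec:patterns}
Fix integers $Q\ge14(d+1)$ and $k\ge m\ge1$, and set $\gamma:=(d+1)/Q$. Let $\TT$ be a mesh with numbered vertices. For a vertex $z$, let $\varphi_z$ be the hat function and $\omega_z$ its support. Let $\omega_z^*$ be the union of the elements that meet $\omega_z$, and let $\Gamma_z$ be the union of the faces in $\partial D$ that contain $z$.

For $q=1,\dots,Q$, put $\rho:=1/(3Q(d+1))$ and $t_q:=(3q-1)\rho$, and define
\begin{gather*}
\psi_{z,q}:=\min\{1,\max\{0,(\varphi_z-t_q)/\rho\}\},\qquad \chi_{z,q}:=\psi_{z,q}\prod_{y<z}(1-\psi_{y,q}),\\
\Omega_{z,q}:=\{x\in\overline D:\ \varphi_z(x)>t_q-\rho\ \text{ and }\ \varphi_y(x)<t_q+2\rho\text{ for all }y<z\}\subset\omega_z.
\end{gather*}
At each point, some hat function is at least $1/(d+1)\ge t_q+\rho$. Hence $\sum_z\chi_{z,q}=1$ for each $q$. The set $\Omega_{z,q}$ is a small neighborhood of the support of $\chi_{z,q}$.

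Choose $\nmax$ such that, for all $\TT$ and $z$, the passage from $\TT$ to $\TT^{+k}$ takes at most $\nmax/Q$ bisections inside $\omega_z$. This is possible by Lemma~\ref{lem:closure} below. A \emph{pattern} at $z$ is a partition $\PP=\RR|_{\omega_z}$, where the mesh $\RR$ refines $\TT^{+m}$ and arises from $\TT$ by at most $\nmax$ bisections inside $\omega_z$. Its \emph{price} $n_{z,q}(\PP)$ is the number of simplices $T\subset\Omega_{z,q}$ that are bisected in $\PP$ but not in $\TT^{+m}$.

For any partition $\PP$ of $\omega_z$ into simplices, let $\SS_z(\PP)$ be the space of continuous piecewise polynomials of degree at most $p$ on $\PP$ that vanish on $\Gamma_z$. The \emph{local error} of a function $v$ is
\[
\err_{z,q}(v;\PP):=\min_{V\in\SS_z(\PP)}\Big(\int_{\omega_z}(\chi_{z,q}+1/Q)\,B\nabla(v-V)\cdot\nabla(v-V)\Big)^{1/2}.
\]

\subsection{Definition of the neural network}
Fix a level $L$ and let $\TT$ refine $\UU_L$. Up to translation, each patch $\omega_z^*$ is a copy of one of finitely many reference patches, scaled by a power of two $h_z$. Here a reference patch records the bisection tags, the vertex $z$, the faces in $\partial D$, and the order of the vertices. The \emph{type} $\mathfrak t(z)$ consists of this reference patch and, for each of its elements, the element of $\UU_L$ in which it lies. There are finitely many types.

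Let $U$ be a finite element function on a mesh at most $\nmax$ levels below $\TT$, and let $I_\TT$ be the nodal interpolation onto $\SS^p(\TT)$. The \emph{input} $x_z$ lists the values of $h_z^{d/2-1}(U-I_\TT U)$ at the Lagrange nodes of all simplices that lie $\nmax$ levels below the elements of $\omega_z^*$. We fix the order of the entries for each reference patch and pad with zeros to a common length $n$.

Let $\Xi$ be a finite subset of the unit sphere of $\R^n$ and let $\Lambda>0$. The network is
\[
\Phi^\theta_{z,q,\PP}(x):=\sum_{\xi\in\Xi}\theta_{\mathfrak t(z),q,\PP,\xi}\,\big(\max\{\xi\cdot x,0\}+\max\{-\xi\cdot x,0\}\big).
\]
It has one hidden ReLU layer with fixed weights. It has one output for each type, each $q$, and each partition $\PP$ of the reference vertex patch with at most $\nmax$ bisections. The trainable weights range over the compact convex set
\[
\Theta:=\{\theta\ge0:\|\theta\|\le\Lambda\},\qquad\|\theta\|:=\max_{\mathfrak t,q,\PP}\sum_{\xi\in\Xi}|\theta_{\mathfrak t,q,\PP,\xi}|.
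\]
The same network is applied to every patch of every mesh. Its task is to predict $\err_{z,q}(u;\PP)$.

\subsection{Main Result 1}
The patches are taken from the mesh computed $j$ steps earlier, while the input is the current solution.

\begin{algorithm}\label{alg}
\textbf{Input:} The parameters above, a delay $j\ge1$, and a budget $N_0$. Set $N_\ell:=\gamma^{-\ell}N_0$ for $\ell\ge-j$, and $\TT_\ell:=\UU_L$ for $-j\le\ell\le0$.\\
For $\ell=0,1,2,\ldots$ do:
\begin{enumerate}
\item Call the solver to obtain $U_\ell:=U_{\TT_\ell}$.
\item Choose weights $\theta_\ell\in\Theta$.
\item With $\TT:=\TT_{\ell-j}$ and $U:=U_\ell$, evaluate the network on $x_z$ for all vertices $z$ of $\TT$.
\item For each $q$, minimize $\sum_{z,\PP}\mu_{z,\PP}\,\Phi^{\theta_\ell}_{z,q,\PP}(x_z)^2$, where $\PP$ runs through the patterns at $z$, subject to
\[
\mu_{z,\PP}\ge0,\qquad\sum_\PP\mu_{z,\PP}=1\ \text{ for all }z,\qquad\sum_{z,\PP}\mu_{z,\PP}\,n_{z,q}(\PP)\le(1-4\gamma)N_{\ell+1}.
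\]
Take the $q$ with the smallest minimum and a basic optimal solution $\mu$. It selects a single pattern $\PP_z$ at each vertex, except for at most one vertex with two patterns. There, let $\PP_z$ be the one with the smaller predicted error.
\item Let $\GG$ be the coarsest refinement of $\TT^{+m}$ which bisects, for each $z$, all simplices that are bisected in $\PP_z$ and meet $\{\chi_{z,q}>0\}$. Set $\TT_{\ell+1}:=\TT_\ell\vee\GG$.
\end{enumerate}
\textbf{Output:} Nested meshes $\TT_\ell$ and approximations $U_\ell$.
\end{algorithm}

\begin{theorem}\label{thm:fixed}
For every $\eps>0$, there are parameters of Algorithm~\ref{alg} and a number $M$, all depending only on $\eps$, $\UU_0$, $p$, and $C_0$, such that the following holds under Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] For every choice of the weights and all $\ell\ge0$, we have $\sum_{i=0}^\ell\#\TT_i\le N_\ell$. Steps {\rm(3)--(5)} take $\mathcal O(N_\ell)$ operations in total until $\TT_\ell$ is built.
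\item[(ii)] There are weights $\theta^\star\in\Theta$, independent of $b$, $c$, $f$, and the solver, such that the choice $\theta_\ell=\theta^\star$ yields
\begin{equation}\label{eq:opt}
E(\TT_\ell)\le(1+\eps)\,\sigma(N_\ell)
\end{equation}
for all $\ell\ge M$.
\end{enumerate}
\end{theorem}
Operations are counted in real arithmetic, and the hidden constant depends on $\eps$, $\UU_0$, $p$, and $C_0$.

\subsection{Main Result 2}
We now replace $\theta^\star$ by weights that the algorithm finds itself. With the vertices, patterns, and inputs of step $i$, define for $v\in H^1_0(D)$
\[
\loss_i(\theta;v):=\Big(\sum_z\max_{q,\PP}\big|\Phi^\theta_{z,q,\PP}(x_z)-\err_{z,q}(v;\PP)\big|^2\Big)^{1/2}.
\]
The ideal choice $v=u$ is not available. We use the discrete solution obtained $J$ steps later.

\begin{algorithm}[Training on the job]\label{alg:train}
\textbf{Input:} A delay $J\ge1$ and a tolerance $\delta>0$.\\
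In step (2) of Algorithm~\ref{alg}, let $\theta_\ell$ be any minimizer over $\Theta$, up to the additive error $\delta$, of the convex function
\begin{equation}\label{eq:train}
\theta\mapsto\max_{0\le i\le\ell-J}\ \frac{\loss_i(\theta;U_{i+J})}{\enorm{U_{i+J}-U_i}}.
\end{equation}
Terms with vanishing denominator are omitted. If no term is left, $\theta_\ell$ is arbitrary.
\end{algorithm}

\begin{theorem}\label{thm:train}
For every $\eps>0$, there are parameters of Algorithms~\ref{alg} and~\ref{alg:train} and a number $M$, all depending only on $\eps$, $\UU_0$, $p$, and $C_0$, such that under Assumption~\ref{ass}
\[
\sum_{i=0}^\ell\#\TT_i\le N_\ell\quad\text{for all }\ell,\qquad\quad E(\TT_\ell)\le(1+\eps)\,\sigma(N_\ell)\quad\text{for all but at most $M$ indices }\ell.
\]
The solver is called once per mesh. All other work up to step $\ell$, including the training, can be done in $\mathcal O(N_\ell)$ operations.
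\end{theorem}

\begin{corollary}\label{cor}
Suppose in addition that $a(v,v)\ge C_0^{-1}\|\nabla v\|_D^2$ on $H^1_0(D)$, that $B=A$, and that $U_\TT$ is the Galerkin solution. Then Theorems~\ref{thm:fixed} and~\ref{thm:train} hold with $\enorm{u-U_\ell}$ in place of $E(\TT_\ell)$.
\end{corollary}
In this case, the assumption on the solver follows from C\'ea's lemma after enlarging $C_0$.

\section{Discussion of the main results}\label{sec:discussion}
\subsection{Theoretical results}
A user who is told the best mesh with $N_\ell$ elements and calls the solver once on it has an error of at least $\sigma(N_\ell)$. In the setting of Corollary~\ref{cor}, the self-trained algorithm passes no more elements to the solver in all of its calls together. Outside the exceptional steps, its error is larger by at most the factor $1+\eps$. Thus no strategy on these meshes, learned or designed, can have a substantially better guarantee.

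Compared with \cite{bf}, the weights are provably found by training, the total size of the network does not grow with the mesh or the accuracy, and optimal rates are replaced by an almost optimal constant. The network does not emulate a known estimator, and it is not given an approximation of the exact solution beyond $U_\ell$. Theorem~\ref{thm:train} makes no statistical assumption on the inputs.

Several ingredients have well-known ancestors. Refinement patterns compete for the best approximation of a finer solution in \cite{drd}. Averaging over shifted partitions is the technique of \cite{hm,baker}, and local approximations are glued by a partition of unity in \cite{mb}. Compactness of local solution spaces underlies \cite{bl}, and fine scales are recovered locally from a coarse solution in \cite{xz}. Networks with a convex training problem are studied in \cite{bach}. Counting the mistakes of a learner that is consistent with its past goes back to \cite{littlestone}; our packing argument is related to \cite{rvr}.

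Two observations make these tools work together. First, the part of $u$ that cannot be inferred from $U_\ell$ on a patch solves a local equation. It is therefore approximated very well by \emph{every} pattern and hardly affects the choice among them. Second, $\sigma$ cannot decay faster than $N^{-p/d}$ between any two budgets (Proposition~\ref{prop:decay}). Hence a bounded number of bisection levels per step is enough to keep up with the best meshes.

\subsection{Practical implementation}
Our results are theoretical, and we report no experiments. The parameters come from compactness arguments, and the number of patterns makes the network far too large for direct use. The factor $1+\eps$ applies to the error and to the elements passed to the solver, whereas the remaining work is linear with a large constant. The budgets grow by the large factor $1/\gamma$, and we bound the number of exceptional steps but not their position. Step (4) is a classical linear program and not part of the network. Data that are not piecewise polynomial, nonlinear problems, and anisotropic refinement are not covered.

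\section{Construction of the Neural Network}\label{sec:construction}
Assumption~\ref{ass} is in force throughout. Constants hidden in $\lesssim$ and $\simeq$ depend only on $\UU_0$, $p$, and $C_0$. Other dependencies are stated.

\subsection{Bisection}
We use the following standard facts \cite{traxler,ste08,ckns}.
\begin{itemize}
\item[(B1)] Up to translation and scaling by powers of two, there are finitely many tagged simplices. Hence $\diam T\simeq2^{-\lev(T)/d}$, all meshes are uniformly shape regular, and there are finitely many reference patches. The mesh $\UU_L$ consists of the simplices of level $L$.
\item[(B2)] For each simplex $T$, there is a coarsest mesh in which $T$ is bisected. Let $\cl(T)$ be its set of bisected simplices. Every $T'\in\cl(T)$ satisfies $\lev(T')\le\lev(T)$ and ${\rm dist}(T,T')\lesssim\diam T'$. This is \cite[Theorems~5.1 and~5.2]{ste08}, applied successively to the ancestors of $T$ and to $T$.
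\item[(B3)] $\B(\TT\vee\TT')=\B(\TT)\cup\B(\TT')$.
\item[(B4)] A partition obtained from $\UU_0$ by $\nu$ bisections is refined by a mesh with at most $\#\UU_0+C_{\rm cl}\nu$ elements.
\end{itemize}
Let $e(T):=\min_P\|\nabla(u-P)\|_T^2$, where $P$ runs through the polynomials of degree at most $p$. This quantity is at least the sum of its values on the two children of $T$. Since $D$ is Lipschitz, the elements around any point are connected through faces. Hence \cite[Theorem~3.1 of the arXiv version]{veeser} provides, for every mesh $\TT$, a function $\Pi u\in\SS^p(\TT)$ with
\begin{equation}\label{eq:veeser}
\|\nabla(u-\Pi u)\|_T^2\lesssim\sum_{T'\in\TT,\ T'\cap T\ne\emptyset}e(T')\quad\text{for all }T\in\TT,\qquad\text{and so}\qquad E(\TT)^2\simeq\sum_{T\in\TT}e(T).
\end{equation}

\begin{lemma}\label{lem:closure}
There is $m_0\lesssim1$ with the following property. Let $T$ be a simplex contained in an element of $\TT$, and let $T'\in\cl(T)$ lie at least $m\ge m_0$ levels below an element $T_c\in\TT$. Then $T$ lies in an element that meets $T_c$, and every hat function of $\TT$ varies by $\lesssim2^{-m/d}$ on $T\cup T'$. Moreover, for every $m$, the mesh $\TT^{+m}$ is at most $m+C$ levels below $\TT$, with $C\lesssim1$.
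\end{lemma}
\begin{proof}
By (B2), $\diam(T\cup T')\lesssim2^{-m/d}\diam T_c$. As $D$ is Lipschitz, a point of $T'$ can be joined to any point of $T\cup T'$ by a path in $\overline D$ of length $\lesssim2^{-m/d}\diam T_c$. For $m\ge m_0$, this path stays in the set where $\sum_{z\in T_c}\varphi_z>0$. There, all hat functions have gradients $\lesssim1/\diam T_c$. This proves the first two claims.

Each $T'\in\B(\TT^{+m})\setminus\B(\TT)$ belongs to $\cl(T)$ for some $T$ that lies less than $m$ levels below an element of $\TT$. If $T'$ is at least $m_0$ levels below $T_c\in\TT$, then that element meets $T_c$. Therefore $\lev(T')\le\lev(T)\le\lev(T_c)+m+C$.
\end{proof}

\subsection{Local solution spaces}
Let $z$ be a vertex of a mesh $\TT$, and let $\PP_z^m$ be the partition of $\omega_z$ into the simplices $m$ levels below $\TT$. Let $Y_z$ be the $H^1$-closure of the increasing union $\bigcup_m\SS_z(\PP_z^m)$. It contains the restrictions of all functions in $H^1_0(D)$, because finite element functions are dense.

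Let $X_z$ consist of the $H^1$-functions on $\omega_z^*$ that vanish on all faces of $\omega_z^*$ in $\partial D$. Let $X_z^0$ consist of those that vanish on all of $\partial\omega_z^*$. The cutoff $\zeta:=\sum_{y\in\omega_z}\varphi_y$, summed over the vertices $y$, equals $1$ on $\omega_z$. It satisfies $\zeta X_z\subset X_z^0\subset H^1_0(D)$. We call $w\in X_z$ \emph{normalized} if $\omega_z^*$ has a face in $\partial D$ or if $w$ has mean zero. Normalized functions satisfy $\|w\|_{\omega_z^*}\lesssim h_z\|\nabla w\|_{\omega_z^*}$.

Let $\mathfrak R_z$ be the finite-dimensional space of functionals on $X_z^0$ given by polynomial densities of degree at most $2p$ on the elements and faces of $\omega_z^*$. We define the closed subspace
\[
\HH_z(A,b,c):=\{w\in X_z:\ a(w,\cdot)|_{X_z^0}\in\mathfrak R_z\}.
\]
It contains $u$ and, by elementwise integration by parts, $\SS^p(\TT)|_{\omega_z^*}$. It contains the constants if $X_z$ does.

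\begin{lemma}\label{lem:compact}
Fix a reference patch. Consider all coefficients that are polynomials of degree at most $p$ on each element of a copy $\omega_z^*$ of this patch and obey the bounds of Assumption~\ref{ass}. After rescaling to $h_z=1$, the set of all normalized $w$ in the corresponding spaces $\HH_z(A,b,c)$ with $\|\nabla w\|_{\omega_z^*}\le1$ is precompact in $H^1(\omega_z)$. It is bounded in $C^{p+2}$ on compact subsets of the interior of each element. In particular, there is a sequence $\alpha_m\to0$ such that, for all patches and all such coefficients,
\begin{equation}\label{eq:alpha}
\min_{V\in\SS_z(\PP_z^m)}\|\nabla(w-V)\|_{\omega_z}\le\alpha_m\|\nabla w\|_{\omega_z^*}\quad\text{for all }w\in\HH_z(A,b,c).
\end{equation}
\end{lemma}
\begin{proof}
Rescaling multiplies $b$ and $c$ by $h_z\lesssim1$ and $h_z^2\lesssim1$. So the rescaled coefficients lie in a bounded subset of a finite-dimensional space and are uniformly elliptic. Let $w_i$ be a sequence in the given set, with bilinear forms $a_i$. It is bounded in $H^1(\omega_z^*)$, so the functionals $R_i:=a_i(w_i,\cdot)\in\mathfrak R_z$ are bounded. Along a subsequence, the coefficients converge uniformly, the $R_i$ converge, and the $w_i$ converge in $L^2(\omega_z^*)$. For $v:=w_i-w_{i'}$, we obtain
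\[
a_i(v,\zeta^2v)=(R_i-R_{i'})(\zeta^2v)+(a_{i'}-a_i)(w_{i'},\zeta^2v)\to0\quad\text{as }i,i'\to\infty.
\]
The left-hand side equals $\int\zeta^2A_i\nabla v\cdot\nabla v+\mathcal O(\|v\|_{L^2}\|v\|_{H^1})$. Hence $\|\nabla v\|_{\omega_z}\to0$, which proves precompactness.

Inside an element, $w$ solves a uniformly elliptic equation whose coefficients and right-hand side are bounded polynomials. Interior regularity gives the $C^{p+2}$-bound. Finally, $w|_{\omega_z}=(\zeta w)|_{\omega_z}\in Y_z$, and the spaces $\SS_z(\PP_z^m)$ approximate precompact subsets of $Y_z$ uniformly. Since there are finitely many reference patches, \eqref{eq:alpha} follows by scaling.
\end{proof}

\subsection{Decay of the best-approximation error}
\begin{proposition}\label{prop:decay}
For all meshes $\TT$, the following holds.
\begin{enumerate}
\item[(a)] $E(\TT^{+m})\lesssim\alpha_mE(\TT)$.
\item[(b)] If $\TT'$ is at most $i$ levels below $\TT$, then $E(\TT)\le C(i)E(\TT')$.
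\item[(c)] $\sigma(N)\lesssim\kappa^{p/d}\sigma(\kappa N)$ for all $N\ge\#\UU_0$ and $\kappa\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\tau:=d/(2p+d)$, and let $\DD_i(T)$ be the set of the $2^i$ simplices $i$ levels below $T$. Call $T,T'\in\TT$ \emph{neighbors} if one can pass from $T$ to $T'$ in at most three steps between intersecting elements. Each element has at most $C_1\lesssim1$ neighbors, including itself. Let $\bar e(T)$ be the sum of $e$ over the neighbors of $T$.

\emph{Step 1: Local estimates.} Let $z$ be a vertex of $T\in\TT$, and let $w\in\HH_z(A,b,c)$ be $u-\Pi u$, normalized by subtracting a constant if necessary. Then $\|\nabla w\|^2_{\omega_z^*}\lesssim\bar e(T)$ by \eqref{eq:veeser}. On $T$ and its descendants, $e$ does not change if $u$ is replaced by $w$. Thus \eqref{eq:alpha} gives
\begin{equation}\label{eq:upper}
\sum_{T'\in\DD_m(T)}e(T')\lesssim\alpha_m^2\,\bar e(T).
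\end{equation}
Given $\eta>0$, call $T$ \emph{good} if $e(T)\ge\eta\,\bar e(T)$. We claim that there are $m_1$ and $c_1>0$, depending on $\eta$, such that every good $T$ has a descendant $T_1\in\DD_{m_1}(T)$ with
\begin{equation}\label{eq:lower}
e(T')\ge c_12^{-i/\tau}e(T)\quad\text{for all }i\ge0\text{ and }T'\in\DD_i(T_1).
\end{equation}
We may assume $\bar e(T)>0$ and scale to $h_z=1$ and $\bar e(T)=1$. By Lemma~\ref{lem:compact}, every sequence of the resulting functions $w$ has a subsequence that lives on one reference element $T$ and converges in $H^1(T)$ and in $C^{p+1}_{\rm loc}$. The limit has squared distance at least $\eta$ from the polynomials of degree $p$. So one of its derivatives of order $p+1$ does not vanish on some closed ball inside $T$. By contradiction, there are $r_0,c_0>0$ such that every $w$ satisfies $|\partial^\alpha w|\ge c_0$ on a ball of radius $r_0$ in $T$, for some $|\alpha|=p+1$. For $m_1$ large, this ball contains some $T_1\in\DD_{m_1}(T)$.

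For a simplex $T'\subseteq T_1$ of diameter $h$, take $0\le\vartheta\in C_c^\infty(T')$ with $\int\vartheta\simeq h^d$ and $|D^p\vartheta|\lesssim h^{-p}$. For every polynomial $P$ of degree at most $p$, integrating by parts $p$ times gives
\[
c_0h^d\lesssim\Big|\int_{T'}\partial^\alpha(w-P)\,\vartheta\Big|\lesssim h^{d/2-p}\|\nabla(w-P)\|_{T'}.
\]
Hence $e(T')\gtrsim c_0^2h^{2p+d}$, which proves \eqref{eq:lower}.

\emph{Step 2: Proof of} (a) \emph{and} (b). Summing \eqref{eq:upper} over $T\in\TT$ and using \eqref{eq:veeser} gives (a). For (b), take $\eta=1/(2C_1)$. The elements that are not good contribute at most $\eta\sum_T\bar e(T)\le\frac12\sum_Te(T)$. By \eqref{eq:lower}, each good $T$ has a descendant $m_1+i$ levels below it on which $e\ge c_12^{-i/\tau}e(T)$. The sum of $e$ over $\TT'$ dominates the sum over these descendants. This proves (b).

\emph{Step 3: Counting simplices.} For $\lambda>0$, let $\nu(\lambda)$ be the number of all simplices $T$ with $e(T)>\lambda$. We first show
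\begin{equation}\label{eq:count}
\nu(\lambda)\lesssim\#\TT+E(\TT)^2/\lambda\quad\text{for every mesh }\TT.
\end{equation}
Let $s_i:=\sum_{T\in\TT}\sum_{T'\in\DD_i(T)}e(T')$, which is non-increasing in $i$. By \eqref{eq:upper}, there is $m\lesssim1$ such that passing from any mesh $\TT'$ to $(\TT')^{+m}$ at least halves the sum of $e$. Doing this $r$ times leads from $\TT$ to a mesh at most $r(m+C)$ levels below it. Hence $s_{r(m+C)}\le2^{-r}s_0$, and $\sum_is_i\lesssim E(\TT)^2$. Every simplex either belongs to $\B(\TT)$ or occurs in one of the sums $s_i$. This proves \eqref{eq:count}.

Next, we show
\begin{equation}\label{eq:growth}
\nu(\lambda)\lesssim t^{-\tau}\nu(\lambda/t)\quad\text{for all }t\ge1.
\end{equation}
Choose an integer $\beta\lesssim1$ with $2^\beta\ge2C_1$, and set $\eta:=2^{-\beta/\tau}/C_1$. We regard each simplex $T$ as an element of the mesh $\UU_{\lev(T)}$. If $T$ is not good, it has a neighbor on which $e$ exceeds $2^{\beta/\tau}e(T)$. Starting from $T$ with $e(T)>\lambda$ and moving to such neighbors, we reach a good $\widetilde T$ after some number $i\ge0$ of moves, and $e(\widetilde T)>2^{\beta i/\tau}\lambda$.

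Fix an integer $r\ge0$. Let $T$ give the mass $2^{-\beta i}$ to each simplex in $\DD_{r+\beta i}(\widetilde T_1)$, with $\widetilde T_1$ from \eqref{eq:lower}. Then $T$ gives away the total mass $2^r$, and every recipient satisfies $e>c_12^{-r/\tau}\lambda$. A recipient and the number $i$ determine $\widetilde T$, and at most $C_1^i$ simplices $T$ reach $\widetilde T$ in $i$ moves. So each recipient receives at most $\sum_iC_1^i2^{-\beta i}\le2$. We obtain $2^r\nu(\lambda)\le2\nu(c_12^{-r/\tau}\lambda)$ for all $r$. Since $\nu$ is monotone, \eqref{eq:growth} follows.

\emph{Step 4: Proof of} (c). If $\sigma(\kappa N)=0$, then $E(\UU_0)=0$ by (b). Otherwise, put $\lambda:=t\,\sigma(\kappa N)^2/(\kappa N)$ with $t^\tau:=C_2\kappa$ and $C_2\ge1$. By \eqref{eq:growth} and \eqref{eq:count},
\[
\nu(\lambda)\lesssim t^{-\tau}\kappa N=N/C_2.
\]
We fix $C_2\lesssim1$ so large that $\nu(\lambda)\le N/(2\max\{C_{\rm cl},\#\UU_0\})$. Then $\#\UU_0+C_{\rm cl}\nu(\lambda)\le N$, because $\nu(\lambda)=0$ if $N<2\#\UU_0$. Bisecting exactly the simplices with $e>\lambda$ yields a partition with at most $N$ elements, each with $e\le\lambda$. By (B4), it is refined by a mesh with at most $N$ elements. Hence $\sigma(N)^2\lesssim\lambda N\simeq\kappa^{1/\tau-1}\sigma(\kappa N)^2$, and $1/\tau-1=2p/d$.
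\end{proof}

\subsection{Gluing of patterns}
The next result shows that independently chosen patterns fit together with almost no loss.

\begin{proposition}\label{prop:glue}
Let $m$ be sufficiently large in terms of $Q$, independently of $k$. Let $\TT$ be a mesh, let $q\in\{1,\dots,Q\}$, and let $\PP_z$ be arbitrary patterns. Then the mesh $\GG$ from step {\rm(5)} of Algorithm~\ref{alg} is at most $\nmax$ levels below $\TT$, and
\[
\#\GG\le\#\TT^{+m}+\sum_zn_{z,q}(\PP_z),\qquad E(\GG)\le(1+\gamma)\Big(\sum_z\err_{z,q}(u;\PP_z)^2\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
We omit the index $q$ and write $\PP_z=\RR_z|_{\omega_z}$.

\emph{Step 1: Cardinality.} By (B2) and (B3), each $T'\in\B(\GG)\setminus\B(\TT^{+m})$ belongs to $\cl(T)$ for some $z$ and some $T\in\B(\RR_z)\setminus\B(\TT^{+m})$ that meets $\{\chi_z>0\}$. Since $\RR_z$ is conforming, $T'\in\B(\RR_z)$. The simplex $T'$ lies at least $m$ levels below $\TT$. By Lemma~\ref{lem:closure}, all hat functions vary by less than $\rho$ on $T\cup T'$ if $m$ is large. At some point of $T$, we have $\varphi_z>t_q$ and $\varphi_y<t_q+\rho$ for all $y<z$. Hence $T'\subset\Omega_z$, so $T'$ is counted in $n_z(\PP_z)$. This proves the bounds on $\#\GG$ and on the number of levels.

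\emph{Step 2: The local errors are small in $L^2$.} Let $V_z\in\SS_z(\PP_z)$ attain $\err_z(u;\PP_z)$ and put $v_z:=u-V_z\in Y_z$. If $\Gamma_z=\emptyset$, we choose $V_z$ so that $v_z$ has mean zero. We claim that
\begin{equation}\label{eq:L2}
\|v_z\|_{\omega_z}\le\alpha_m'h_z\|\nabla v_z\|_{\omega_z},
\end{equation}
with a sequence $\alpha_m'\to0$ that depends on $Q$ but not on the patterns. Indeed, $v_z$ is orthogonal to $\SS_z(\PP_z^m)$ in the weighted product that defines $\err_z$. If the claim fails, rescaling gives a sequence of such functions $v^m$ with $m\to\infty$, $\|\nabla v^m\|=1$, and $\|v^m\|\ge c_0>0$. We may assume that they live on one reference patch with one weight $\chi_z+1/Q$, and that the rescaled matrices $B$ converge uniformly. By the Poincar\'e inequality, a subsequence converges weakly in $Y_z$ and strongly in $L^2$. The limit is orthogonal to a dense subspace of $Y_z$, so its gradient vanishes. It has mean zero or vanishes on $\Gamma_z$, so it is zero. This contradicts $\|v^m\|\ge c_0$.

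\emph{Step 3: Gluing.} The function $\sum_z\chi_zV_z$ is continuous. It vanishes on $\partial D$, because a boundary face on which $\chi_z$ is not identically zero contains $z$. Let $V\in\SS^p(\GG)$ be its nodal interpolant.

Fix $T\in\GG$, a point $x_T\in T$, and the set $Z$ of the at most $d+1$ vertices $z$ with $\chi_z\not\equiv0$ on $T$. For $z\in Z$, we have $T\subset\omega_z$ and $T\notin\B(\RR_z)$ by the definition of $\GG$. Hence $V_z$ is a polynomial on $T$. With any $y\in Z$ and the nodal interpolation $I_T$, we have on $T$
\[
\nabla V-\sum_{z\in Z}\chi_z\nabla V_z=\sum_{z\in Z}\Big(\nabla I_T\big[(\chi_z-\chi_z(x_T))(V_z-V_y)\big]-(\chi_z-\chi_z(x_T))\nabla(V_z-V_y)\Big).
\]
Here $|\chi_z-\chi_z(x_T)|\lesssim Q\diam(T)/h_z$ and $V_z-V_y=v_y-v_z$. Inverse estimates for the polynomials $V_z-V_y$ therefore show
\[
\Big\|\nabla V-\sum_z\chi_z\nabla V_z\Big\|_T\lesssim Q\sum_{z\in Z}h_z^{-1}\|v_z\|_T.
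\]
We sum the squares over $T$ and use \eqref{eq:L2} together with $\|\nabla v_z\|_{\omega_z}\lesssim Q^{1/2}\err_z(u;\PP_z)$. Moreover, $\nabla u-\sum_z\chi_z\nabla V_z=\sum_z\chi_z\nabla v_z$, and convexity gives $|B^{1/2}\sum_z\chi_z\nabla v_z|^2\le\sum_z\chi_z|B^{1/2}\nabla v_z|^2$. Altogether,
\[
\enorm{u-V}\le(1+CQ^{3/2}\alpha_m')\Big(\sum_z\err_z(u;\PP_z)^2\Big)^{1/2}
\]
with $C\lesssim1$. For large $m$, the factor is at most $1+\gamma$.
\end{proof}

\subsection{One step of the algorithm}
We write $E_\ell:=E(\TT_\ell)$. From now on, $m$ is as in Proposition~\ref{prop:glue}, and $j$ and $N_0$ are so large that
\begin{equation}\label{eq:param}
\#\TT^{+m}\le\gamma^{-j}\#\TT\quad\text{for all }\TT\in\T,\qquad N_0\ge\max\{2\gamma^{-j}\#\UU_L,\ \nmax\}.
\end{equation}
The first condition can be met because $\#\TT^{+m}\lesssim2^m\#\TT$ by Lemma~\ref{lem:closure}.

\begin{lemma}\label{lem:step}
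For every choice of the weights and all $\ell\ge0$, the mesh $\TT_\ell$ is at most $\nmax$ levels below $\TT_{\ell-j}$, and $\#\TT_\ell\le(1-\gamma)N_\ell$. Moreover, with a constant $C_3\lesssim1$,
\begin{equation}\label{eq:step}
E_{\ell+1}\le(1+C_3\gamma)\,\sigma(N_{\ell+1})+4E(\TT_{\ell-j}^{+k})+4\loss_\ell(\theta_\ell;u).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:param}, $\#\TT_i\le(1-\gamma)N_i$ for $-j\le i\le0$. We argue by induction and write $\TT:=\TT_{\ell-j}$ and $N:=N_{\ell+1}$. Then each of $\#\TT_\ell$, $\#\TT^{+m}$, and $\nmax$ is at most $\gamma N$. The linear programs are feasible, since $\TT^{+m}|_{\omega_z}$ is a pattern of price zero. The rounding in step (4) raises the total price by at most $\nmax$ and does not raise the objective. Proposition~\ref{prop:glue} gives
\[
\#\TT_{\ell+1}\le\#\TT_\ell+\#\TT^{+m}+(1-4\gamma)N+\nmax\le(1-\gamma)N.
\]
Both $\TT_\ell$ and $\GG$ are at most $\nmax$ levels below $\TT$. So $\TT_{\ell+1}$ is at most $\nmax$ levels below $\TT$, and also below the finer mesh $\TT_{\ell+1-j}$. This completes the induction.

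For \eqref{eq:step}, we construct a feasible point of one of the linear programs. We first note that
\begin{equation}\label{eq:overlap}
\frac1Q\sum_{q=1}^Q\#\{z:x\in\Omega_{z,q}\}\le1+\gamma\quad\text{for all }x\in\overline D.
\end{equation}
Indeed, all but the last of the vertices $z$ with $x\in\Omega_{z,q}$ satisfy $\varphi_z(x)\in(t_q-\rho,t_q+2\rho)$. These intervals are disjoint and do not contain $0$, and at most $d+1$ hat functions are nonzero at $x$.

For $i=1,2$, let $\TT_i^*$ attain $\sigma(N/i)$, and put $\RR_i:=\TT_i^*\vee\TT^{+m}$. Define $\PP_z^{(i)}:=\RR_i|_{\omega_z}$ if this is a pattern, and $\PP_z^{(i)}:=\TT^{+k}|_{\omega_z}$ otherwise. The second case requires more than $\nmax$ bisections in $\omega_z$. So it occurs for at most $(d+1)\#\RR_i/\nmax$ vertices, each of which contributes a price of at most $\nmax/Q$. Since $\#\RR_i\le2N$, this and \eqref{eq:overlap} show
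\[
\frac1Q\sum_q\sum_zn_{z,q}(\PP_z^{(i)})\le(1+\gamma)N/i+2\gamma N\le(1/i+3\gamma)N.
\]
Let $\mu$ give the weight $1-14\gamma$ to $\PP_z^{(1)}$ and the weight $14\gamma$ to $\PP_z^{(2)}$. Its total price, averaged over $q$, is at most $(1-4\gamma)N$. Hence $\mu$ is feasible for some $q$.

The weights $\chi_{z,q}+1/Q$ on the patches $\omega_z$ sum to $1+\gamma$ almost everywhere. Inserting the global best approximations on $\TT_i^*$ and $\TT^{+k}$ into the local errors gives
\[
\sum_{z,\PP}\mu_{z,\PP}\err_{z,q}(u;\PP)^2\le(1+\gamma)\big(\sigma(N)^2+14\gamma\,\sigma(N/2)^2+E(\TT^{+k})^2\big).
\]
By Proposition~\ref{prop:decay}(c), the square root of this is at most $(1+C\gamma)\sigma(N)+2E(\TT^{+k})$ with $C\lesssim1$.

For any $q$ and any weights $\mu$ that sum to one at each vertex, exchanging true and predicted errors changes such a square root by at most $\loss_\ell(\theta_\ell;u)$. We apply this to $\mu$ and to the selected patterns. The optimality in step (4) then shows, for the selected index $q$,
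\[
\Big(\sum_z\err_{z,q}(u;\PP_z)^2\Big)^{1/2}\le(1+C\gamma)\sigma(N)+2E(\TT^{+k})+2\loss_\ell(\theta_\ell;u).
\]
Proposition~\ref{prop:glue} and $E_{\ell+1}\le E(\GG)$ give \eqref{eq:step}.
\end{proof}

\subsection{Error prediction}
We now show that one set of weights predicts the local errors in all steps.

\begin{proposition}\label{prop:predict}
There is a constant $C_x$, depending only on $\nmax$, $\UU_0$, $p$, and $C_0$, such that the inputs of each step $\ell$ satisfy
\begin{equation}\label{eq:input}
\sum_z|x_z|^2\le C_x^2E_\ell^2.
\end{equation}
Let $\delta>0$, and let $m$ be sufficiently large in terms of $\delta$. Then there are $\Lambda$, $\Xi$, and $L_0$, depending on $\delta$ and $\nmax$, with the following property. For $L\ge L_0$, there are weights $\theta^\star\in\Theta$, independent of $b$, $c$, $f$, and the solver, such that
\begin{equation}\label{eq:realize}
\loss_\ell(\theta^\star;u)\le\delta E_\ell\quad\text{for all }\ell\ge0,
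\end{equation}
whichever weights were used to produce the meshes.
\end{proposition}
\begin{proof}
Write $\TT:=\TT_{\ell-j}$ and $U:=U_\ell$. By Lemma~\ref{lem:step} and Proposition~\ref{prop:decay}(b),
\begin{equation}\label{eq:reverse}
E(\TT)\le C(\nmax)E_\ell.
\end{equation}
By scaling and equivalence of norms in finite dimensions, the three quantities
\[
|x_z|^2,\qquad\|\nabla(U-I_\TT U)\|_{\omega_z^*}^2,\qquad\sum_{T\in\TT,\ T\subset\omega_z^*}\min_P\|\nabla(U-P)\|_T^2
\]
are equivalent, with constants depending on $\nmax$. The sum of the last one over $z$ is $\lesssim\enorm{u-U}^2+E(\TT)^2$. This proves \eqref{eq:input}.

\emph{Step 1: Frozen coefficients.} Let $A^\circ,B^\circ$ be constant on each element of $\UU_L$ and equal to the values of $A,B$ at its barycenter. Then $|A-A^\circ|+|B-B^\circ|+h_z\lesssim2^{-L/d}$. Let $a^\circ$ be the bilinear form with coefficients $(A^\circ,0,0)$, let $\HH_z^\circ:=\HH_z(A^\circ,0,0)$, and let $\err^\circ$ be the local error with $B^\circ$ in place of $B$. Put $\eta_z:=2^{-L/d}\|\nabla(u-\Pi u)\|_{\omega_z^*}$. Since $\Pi u|_{\omega_z}\in\SS_z(\PP)$ for every pattern,
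\begin{equation}\label{eq:freeze}
|\err_{z,q}(u;\PP)-\err^\circ_{z,q}(u;\PP)|\lesssim\eta_z.
\end{equation}
Let $w\in\HH_z(A,b,c)$ be $u-\Pi u$, normalized by subtracting a constant if necessary. Let $w'\in X_z^0$ solve $a^\circ(w',v)=(a^\circ-a)(w,v)$ for all $v\in X_z^0$. Then $\|\nabla w'\|_{\omega_z^*}\lesssim\eta_z$ by the Poincar\'e inequality, and $a^\circ(w-w',\cdot)=a(w,\cdot)\in\mathfrak R_z$. Hence $u-w'\in\HH_z^\circ$.

\emph{Step 2: An ideal predictor.} Let $P_z$ be the orthogonal projection from $X_z$ onto $\HH_z^\circ$ with respect to $\|\nabla\cdot\|_{\omega_z^*}$, taken modulo constants if $X_z$ contains them. Since $I_\TT U$ belongs to $\HH_z^\circ$ and to $\SS_z(\PP)$, we can define
\[
F_{z,q,\PP}(x_z):=\err^\circ_{z,q}\big(P_z(U-I_\TT U);\PP\big)=\err^\circ_{z,q}(P_zU;\PP).
\]
The function $g:=P_z(u-w'-U)=u-w'-P_zU$ lies in $\HH_z^\circ$ and satisfies $\|\nabla g\|_{\omega_z^*}\lesssim\|\nabla(u-U)\|_{\omega_z^*}+\eta_z$. Every pattern refines $\PP_z^m$, so \eqref{eq:alpha} gives $\err^\circ_{z,q}(g;\PP)\lesssim\alpha_m\|\nabla g\|_{\omega_z^*}$. As $\err^\circ_{z,q}(\cdot;\PP)$ is a seminorm and $u-P_zU=g+w'$, we obtain with \eqref{eq:freeze}
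\[
|F_{z,q,\PP}(x_z)-\err_{z,q}(u;\PP)|\lesssim\alpha_m\|\nabla(u-U)\|_{\omega_z^*}+\eta_z.
\]
We sum the squares over $z$ and use \eqref{eq:veeser} and \eqref{eq:reverse}. This yields
\[
\Big(\sum_z\max_{q,\PP}|F_{z,q,\PP}(x_z)-\err_{z,q}(u;\PP)|^2\Big)^{1/2}\lesssim\big(\alpha_m+2^{-L/d}C(\nmax)\big)E_\ell.
\]
The left-hand side is therefore at most $\delta E_\ell/2$ if $m$ is large in terms of $\delta$, and $L$ is large in terms of $\delta$ and $\nmax$.

\emph{Step 3: Realization by the network.} The input $x_z$ determines $U-I_\TT U$ on $\omega_z^*$ linearly, and the factor $h_z^{d/2-1}$ compensates the scaling of the norm. The type determines $A^\circ$, $B^\circ$, and $\chi_{z,q}$ on the reference patch. Hence $F_{z,q,\PP}(x)=|Kx|$ on the space of possible inputs, with an $n\times n$ matrix $K$ that depends only on $\mathfrak t(z)$, $q$, $\PP$, $A$, and $B$. We can take $\|K\|$ bounded in terms of $\nmax$.

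With the uniform probability measure on the unit sphere and a constant $c_n$, we have
\[
|Kx|=c_n\int|\xi\cdot Kx|\,d\xi=c_n\int|K^\top\xi\cdot x|\,d\xi=\int|\xi\cdot x|\,d\mu_K(\xi).
\]
Here $\mu_K$ is the image of $c_n|K^\top\xi|\,d\xi$ under $\xi\mapsto K^\top\xi/|K^\top\xi|$. Its mass is at most $c_n\|K\|$, and we choose $\Lambda$ as an upper bound for this number. Let $\Xi$ be a net of the sphere with spacing $\delta/(2\Lambda C_x)$. Moving the mass of $\mu_K$ to nearest points of $\Xi$ defines $\theta^\star\in\Theta$ with
\[
|\Phi^{\theta^\star}_{z,q,\PP}(x_z)-F_{z,q,\PP}(x_z)|\le\delta|x_z|/(2C_x).
\]
Together with \eqref{eq:input} and Step~2, this proves \eqref{eq:realize}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sec:proof1}
We choose the parameters in the following order.
\begin{enumerate}
\item Choose $Q$ such that $\varrho^*:=(1+C_3\gamma)/(1-\gamma)\le1+\eps/2$. By Proposition~\ref{prop:decay}(c), there is $G\ge1$ with $G\lesssim\gamma^{-p/d}$ and $\sigma(N)\le G\sigma(N/\gamma)$ for all $N\ge\#\UU_0$.
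\item Set $\delta:=\gamma/(96C_0G)$.
\item Choose $m$ such that Propositions~\ref{prop:glue} and~\ref{prop:predict} apply and $E(\TT^{+m})\le E(\TT)/2$ for all $\TT$.
\item Choose $j$ according to \eqref{eq:param}.
\item Choose $k\ge m$ such that $4G^{j+1}E(\TT^{+k})\le\gamma E(\TT)/2$ for all $\TT$. This is possible by Proposition~\ref{prop:decay}(a), and it fixes $\nmax$.
\item Choose $\Lambda$, $\Xi$, and $L$ according to Proposition~\ref{prop:predict}, and finally $N_0$ according to \eqref{eq:param}.
\end{enumerate}
All of these depend only on $\eps$, $\UU_0$, $p$, and $C_0$.

Lemma~\ref{lem:step} gives $\sum_{i=0}^\ell\#\TT_i\le(1-\gamma)N_\ell\sum_{i\ge0}\gamma^i=N_\ell$. Each patch has boundedly many partitions with at most $\nmax$ bisections. Such a partition is a pattern if and only if it refines $\TT^{+m}|_{\omega_z}$ and the conforming closure of it and $\TT^{+m}$ adds no bisection in $\omega_z$. By Lemma~\ref{lem:closure}, this closure stays in $\omega_z^*$ and has bounded size. Hence patterns, prices, inputs, and outputs take $\mathcal O(1)$ operations per vertex. The linear programs are linear multiple-choice knapsack problems, which can be solved in linear time \cite{zemel}. Step (5) takes $\mathcal O(N_{\ell+1})$ operations. Summing over the steps proves (i).

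If $E(\UU_0)=0$, then \eqref{eq:opt} is trivial. From now on, let $E(\UU_0)>0$. Then $\sigma$ is positive by Proposition~\ref{prop:decay}(c). We call step $\ell$ a \emph{mistake} if
\[
\loss_\ell(\theta_\ell;u)>12C_0\delta E_\ell.
\]

\begin{lemma}\label{lem:recover}
Suppose that there are at most $M_0$ mistakes. Then there is $R$, depending only on $M_0$ and the parameters, such that \eqref{eq:opt} holds whenever $\ell\ge R$ and none of the steps $\ell-R,\dots,\ell-1$ is a mistake. In particular, \eqref{eq:opt} fails for at most $(M_0+1)R$ indices.
\end{lemma}
\begin{proof}
Let $\varrho_\ell:=E_\ell/\sigma(N_\ell)$ and $\bar\varrho_\ell:=\max\{\varrho^*,\varrho_{\ell-j},\dots,\varrho_\ell\}$. Proposition~\ref{prop:decay}(c) gives $\bar\varrho_0\lesssim N_0^{p/d}$. Since the meshes are nested, $\varrho_{\ell+1}\le G\varrho_\ell$ in every step. If step $\ell$ is not a mistake, then \eqref{eq:step} and the choice of $\delta$ and $k$ give
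\[
\varrho_{\ell+1}\le1+C_3\gamma+\tfrac\gamma2\varrho_{\ell-j}+\tfrac\gamma2\varrho_\ell,\qquad\text{and so}\qquad\varrho_{\ell+1}-\varrho^*\le\gamma(\bar\varrho_\ell-\varrho^*).
\]
Thus $\bar\varrho_\ell$ increases only at mistakes, and $\bar\varrho_\ell\le G^{M_0}\bar\varrho_0$ for all $\ell$. Any $j+1$ consecutive steps without a mistake reduce $\bar\varrho_\ell-\varrho^*$ by the factor $\gamma$. We take $R:=r(j+1)$, with $r$ so large that $\gamma^rG^{M_0}\bar\varrho_0\le\eps/2$.
\end{proof}

For $\theta_\ell=\theta^\star$, there are no mistakes by \eqref{eq:realize}. Lemma~\ref{lem:recover} proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:train}}
We keep the parameters of Section~\ref{sec:proof1}, including $\delta$. If $E(\UU_0)=0$, all errors vanish and there is nothing to train. So let $E(\UU_0)>0$. It remains to choose $J$ and to bound the number of mistakes.

\emph{Step 1: Later solutions are reliable labels.} The mesh $\TT_{i+j+1}$ refines $\TT_i^{+m}$, whatever the weights are. Hence $E_{i+j+1}\le E_i/2$. We can therefore fix a multiple $J$ of $j+1$ such that
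\[
\sqrt{2(d+1)}\;\enorm{u-U_{i+J}}\le\delta E_i\quad\text{for all }i\ge0.
\]
The local errors are seminorms, and $\sum_z\max_{q,\PP}\err_{z,q}(v;\PP)^2\le2(d+1)\enorm{v}^2$. Together with $E_i\le\enorm{u-U_i}\le C_0E_i$, this shows for all $\theta\in\Theta$
\begin{equation}\label{eq:labels}
|\loss_i(\theta;U_{i+J})-\loss_i(\theta;u)|\le\delta E_i,\qquad E_i/2\le\enorm{U_{i+J}-U_i}\le2C_0E_i.
\end{equation}

\emph{Step 2: The trained network is accurate on the past.} By \eqref{eq:realize} and \eqref{eq:labels}, the function \eqref{eq:train} is at most $4\delta$ at $\theta^\star$. So it is at most $5\delta$ at $\theta_\ell$. Using \eqref{eq:labels} again, we obtain
\begin{equation}\label{eq:past}
\loss_i(\theta_\ell;u)\le11C_0\delta E_i\quad\text{for all }0\le i\le\ell-J.
\end{equation}

\emph{Step 3: Mistakes cannot be repeated.} We have $|\Phi^\theta_{z,q,\PP}(x)-\Phi^{\theta'}_{z,q,\PP}(x)|\le\|\theta-\theta'\|\,|x|$. Hence \eqref{eq:input} implies
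\begin{equation}\label{eq:lip}
|\loss_i(\theta;v)-\loss_i(\theta';v)|\le C_xE_i\|\theta-\theta'\|\quad\text{for all }v.
\end{equation}
Suppose that step $i$ is a mistake and $\ell\ge i+J$. By \eqref{eq:past},
\[
\loss_i(\theta_i;u)-\loss_i(\theta_\ell;u)>C_0\delta E_i,\qquad\text{and so}\qquad\|\theta_i-\theta_\ell\|>\delta/C_x.
\]
Thus the weights used at the mistakes in one residue class modulo $J$ have mutual distances greater than $\delta/C_x$. They lie in a ball of radius $\Lambda$ in a normed space of dimension $\dim\Theta$. Comparing volumes, we see that the total number of mistakes is at most
\[
M_0:=J\,(1+2\Lambda C_x/\delta)^{\dim\Theta}.
\]
This number depends only on $\eps$, $\UU_0$, $p$, and $C_0$. Lemma~\ref{lem:recover} proves the error bound, and the cardinality bound is Theorem~\ref{thm:fixed}(i).

\emph{Step 4: Cost of the training.} The mesh $\TT_{i+J}$ lies boundedly many levels below $\TT_{i-j}$. So each label $\err_{z,q}(U_{i+J};\PP)$ takes $\mathcal O(1)$ operations, and one evaluation of \eqref{eq:train} takes $\mathcal O(N_\ell)$ operations. By \eqref{eq:labels} and \eqref{eq:lip}, this function has Lipschitz constant at most $2C_x$ on the fixed compact set $\Theta$. Hence boundedly many evaluations suffice to minimize it up to $\delta$. This completes the proof.\qed

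\subsection{Proof of Corollary~\ref{cor}}
We use the duality argument of Schatz \cite{schatz}. The admissible coefficients form a compact set, and the unit ball of $L^2(D)$ is compact in $H^{-1}(D)$. Hence the solutions of the adjoint problems for $a$ and for its principal part, with right-hand sides in this ball, form a precompact subset of $H^1_0(D)$. They are therefore approximated uniformly by $\SS^p(\UU_L)$ as $L\to\infty$.

Let $V_\ell$ be the best approximation of $u$ in $\SS^p(\TT_\ell)$. Since $\TT_\ell$ refines $\UU_L$, duality gives $\|u-U_\ell\|_D+\|u-V_\ell\|_D\le\eta_LE_\ell$, where $\eta_L\to0$ uniformly in the problem. By the two Galerkin orthogonalities,
\[
\enorm{V_\ell-U_\ell}^2=-\int_D\big(b\cdot\nabla(u-U_\ell)+c(u-U_\ell)\big)(V_\ell-U_\ell)\lesssim\eta_LE_\ell^2.
\]
Thus $\enorm{u-U_\ell}^2=E_\ell^2+\enorm{V_\ell-U_\ell}^2\le(1+C\eta_L)E_\ell^2$. We may assume $\eps\le1$. We apply the two theorems with $\eps/3$ in place of $\eps$, and choose $L$ in Section~\ref{sec:proof1} so large that also $1+C\eta_L\le(1+\eps/3)^2$.\qed

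\begin{thebibliography}{99}
\bibitem{bl} I.~Babu\v ska and R.~Lipton, \emph{Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul. 9 (2011), 373--406.
\bibitem{bach} F.~Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res. 18 (2017), no.~19.
\bibitem{baker} B.~S. Baker, \emph{Approximation algorithms for NP-complete problems on planar graphs}, J. ACM 41 (1994), 153--180.
\bibitem{bdd} P.~Binev, W.~Dahmen, and R.~DeVore, \emph{Adaptive finite element methods with convergence rates}, Numer. Math. 97 (2004), 219--268.
\bibitem{bd} P.~Binev and R.~DeVore, \emph{Fast computation in adaptive tree approximation}, Numer. Math. 97 (2004), 193--217.
\bibitem{bfv} P.~Binev, F.~Fierro, and A.~Veeser, \emph{Near-best adaptive approximation on conforming meshes}, Constr. Approx. 57 (2023), 327--349.
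\bibitem{bf} J.~Bohn and M.~Feischl, \emph{Recurrent neural networks as optimal mesh refinement strategies}, Comput. Math. Appl. 97 (2021), 61--76; arXiv:1909.04275.
\bibitem{axioms} C.~Carstensen, M.~Feischl, M.~Page, and D.~Praetorius, \emph{Axioms of adaptivity}, Comput. Math. Appl. 67 (2014), 1195--1253.
\bibitem{ckns} J.~M. Casc\'on, C.~Kreuzer, R.~H. Nochetto, and K.~G. Siebert, \emph{Quasi-optimal convergence rate for an adaptive finite element method}, SIAM J. Numer. Anal. 46 (2008), 2524--2550.
\bibitem{drd} L.~Demkowicz, W.~Rachowicz, and P.~Devloo, \emph{A fully automatic $hp$-adaptivity}, J. Sci. Comput. 17 (2002), 117--142.
\bibitem{dks} L.~Diening, C.~Kreuzer, and R.~Stevenson, \emph{Instance optimality of the adaptive maximum strategy}, Found. Comput. Math. 16 (2016), 33--68.
\bibitem{ds} L.~Diening and J.~Storn, \emph{Optimal AFEM convergence for any bulk parameter smaller than one}, arXiv:2610.39719 (2026).
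\bibitem{fgn} M.~Feischl, B.~Gr\"a\ss le, and D.~Niederkofler, \emph{Instance optimality of a space-time adaptive Radau method}, arXiv:2611.40978 (2026).
\bibitem{gkp} A.~Gillette, B.~Keith, and S.~Petrides, \emph{Learning robust marking policies for adaptive mesh refinement}, arXiv:2207.06339 (2022).
\bibitem{hm} D.~S. Hochbaum and W.~Maass, \emph{Approximation schemes for covering and packing problems in image processing and VLSI}, J. ACM 32 (1985), 130--136.
\bibitem{li} Y.~Li, \emph{Rate optimality of AFEM with maximum marking}, arXiv:2611.03387 (2026).
\bibitem{littlestone} N.~Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Mach. Learn. 2 (1988), 285--318.
\bibitem{mb} J.~M. Melenk and I.~Babu\v ska, \emph{The partition of unity finite element method: basic theory and applications}, Comput. Methods Appl. Mech. Engrg. 139 (1996), 289--314.
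\bibitem{rvr} D.~Russo and B.~Van Roy, \emph{Eluder dimension and the sample complexity of optimistic exploration}, Adv. Neural Inf. Process. Syst. 26 (2013).
\bibitem{schatz} A.~H. Schatz, \emph{An observation concerning Ritz--Galerkin methods with indefinite bilinear forms}, Math. Comp. 28 (1974), 959--962.
\bibitem{ste07} R.~Stevenson, \emph{Optimality of a standard adaptive finite element method}, Found. Comput. Math. 7 (2007), 245--269.
\bibitem{ste08} R.~Stevenson, \emph{The completion of locally refined simplicial partitions created by bisection}, Math. Comp. 77 (2008), 227--241.
\bibitem{traxler} C.~T. Traxler, \emph{An algorithm for adaptive mesh refinement in $n$ dimensions}, Computing 59 (1997), 115--137.
\bibitem{veeser} A.~Veeser, \emph{Approximating gradients with continuous piecewise polynomial functions}, Found. Comput. Math. 16 (2016), 723--750; arXiv:1402.3945.
\bibitem{xz} J.~Xu and A.~Zhou, \emph{Local and parallel finite element algorithms based on two-grid discretizations}, Math. Comp. 69 (2000), 881--909.
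\bibitem{yang} J.~Yang et al., \emph{Reinforcement learning for adaptive mesh refinement}, arXiv:2103.01342 (2021).
\bibitem{zemel} E.~Zemel, \emph{An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems}, Inform. Process. Lett. 18 (1984), 123--128.
\bibitem{zhan} X.~Zhan et al., \emph{Learned localized mesh refinement}, arXiv:2609.31946 (2026).
\end{thebibliography}
\end{document}
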